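# Matching the Optimal Online Policy in Smoothed Online Convex Optimization with Polynomially Many Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with quadratic switching costs when the stage costs follow an arbitrary stochastic process and the agent has a predictor that samples future scenarios. The best possible use of such predictions is the optimal online policy, which solves a $T$-stage stochastic program. Published guarantees for approximating it under general dependence are exponential in $T$ or in the inverse accuracy. We ask: *can the optimal online policy be matched with polynomially many predictions?* We show that it can. Our first-order algorithm, Receding Horizon Multiscale Gradient (RHMG), has expected cost at most $1+\epsilon$ times that of the optimal online policy. It uses $T^6(2/\epsilon)^{O(1)}$ samples and $T^7(2/\epsilon)^{O(1)}$ proximal steps, with absolute exponents. The bounds do not depend on the dimension. The stage costs only need to be convex and nonnegative, and they may encode random constraints. For Lipschitz costs on a bounded domain, a variant attains the smallest possible expected dynamic regret of every instance up to $O(\epsilon T)$, with $\mathrm{poly}(1/\epsilon)$ samples per stage.

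## 1 Introduction

This paper is about smoothed online convex optimization (SOCO). At each stage $t=1,\dots,T$, an agent picks $x_t\in\mathbb R^n$. It pays a convex stage cost $f(x_t;\theta_t)$ and a switching cost such as $\frac\beta2\|x_t-x_{t-1}\|^2$. Models of this kind describe data center management, power systems and tracking [1–5]. Because of the switching cost, a good action depends on future parameters, so the agent must rely on predictions.

Most of the literature uses point predictions. AFHC [1] and RHGD [2] were designed for an exact lookahead window, and correlated prediction errors were modeled in [3, 4]. Li and Li [5] proposed the gradient method RHIG and bounded its dynamic regret under noisy predictions, for smooth and strongly convex costs. They left open the gap between their upper and lower bounds, lower bounds for general instances, and costs that are not strongly convex.

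Behind these questions is a more basic one: *how can one use uncertain predictions as well as they can possibly be used?* For stochastic predictions, the smallest achievable regret is that of the optimal online policy. This policy is explicit for quadratic stage costs [6]. In general it solves a multistage stochastic program, and such programs are widely regarded as intractable:

- The bounds for scenario trees [7] and nested stochastic approximation [8] are exponential in $T$.
- The recent bound for cutting-plane methods [9] assumes stagewise independence and is exponential in $n$.
- The closest result is by Zhang and Jaillet [10], who build in part on [2, 5]. For general convex couplings and arbitrary dependence, they reach total error $O(\epsilon T)$ with $\min\{e^{O(1/\epsilon^2)},O(1/\epsilon)^{2T}\}$ oracle calls per stage. Cetin, Chen and Goldberg [11] obtain a similar $\exp(\mathrm{poly}(1/\epsilon))$ bound for online packing.

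**Our contributions.** We show that SOCO with quadratic switching costs has no exponential dependence on the horizon, the accuracy or the dimension. Our algorithm RHMG is a fully polynomial approximation scheme for the optimal online policy (Corollary 1). It needs no independence or Markov property. It needs no smoothness, strong convexity, Lipschitz continuity or boundedness of the stage costs. It also covers smooth, strongly convex switching costs, with an exponent proportional to their condition number.

The proof has three parts.

1. A trajectory with small switching cost can be extrapolated from its own past at every time scale. We use this to replace the $T$ nested decisions by about $\log_2T$ nested decisions, at the price of a constant factor on the switching cost alone (Theorem 1).
2. Repeating this step on residual problems converges at a rate independent of $T$ (Theorem 2).
3. Coarse decisions are made early enough for many simulated scenarios to share them. Each repetition then multiplies the work by a constant, rather than by a power of $T$ (Theorem 3).

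We then remove the horizon from the cost per stage (Section 5). In the protocol of [5], we attain the smallest possible expected regret of each stochastic instance up to $O(\epsilon T)$, without strong convexity. For this class, the $e^{O(1/\epsilon^2)}$ samples per stage of [10] become $\mathrm{poly}(1/\epsilon)$.

These are complexity results. Our exponent of $1/\epsilon$ is very large, and we do not claim that RHMG is practical with the constants used here.

**Additional related work:** Several of our tools are known. Evaluating the iterates of a gradient method recursively, only at the histories where they are needed, is due to [10, 11]. Lemma 1 is a form of the inequality behind multilevel preconditioners [12]. Returning a random iterate is online-to-batch conversion [13]. Refinement by constant-factor solutions of residual problems is used for constrained Laplacian problems in [14]. Our telescoping gradient estimate follows multilevel Monte Carlo [15] and multilevel Picard iteration [16]. See [17] for recent work on optimizing nested expectations.

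**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We write $\operatorname{prox}_{\eta\psi}(p)=\arg\min_y\{\psi(y)+\|y-p\|^2/(2\eta)\}$. For a random sequence $e=(e_1,\dots,e_T)$, we set $e_0=0$ and
$$Q(e)=\mathbb E\sum_{t=1}^T\|e_t-e_{t-1}\|^2 .$$

## 2 Problem Formulation

Given an initial point $x_0$, the total cost is
$$C(x;\theta)=\sum_{t=1}^T\big[f(x_t;\theta_t)+\varphi(x_t-x_{t-1})\big].$$

**Prediction models.** The environment emits signals $\xi_1,\dots,\xi_T$, with values in a standard Borel space and an arbitrary joint law. A signal may contain observations, point forecasts and any side information. The history $h_t=(\xi_1,\dots,\xi_t)$ determines $\theta_t$, and we write $f_t=f(\cdot;\theta_t)$.

The agent does not know the law, but it has a *predictor*. Given a real or previously simulated history $h_t$, the predictor returns an independent draw from the conditional law of $\xi_{t+1}$. One call is one *sample*. This is the conditional sampling model of multistage programming [7, 8, 10, 11]. In the error model of [3, 5], a call amounts to drawing the next noise vector.

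**Protocols.** At stage $t$, the agent

- observes $\xi_t$ and calls the predictor;
- selects $x_t$;
- pays $f_t(x_t)+\varphi(x_t-x_{t-1})$.

Section 5 also treats the protocol of [5], where $\theta_t$ is revealed only after $x_t$ is chosen.

**Performance metrics.** A *policy* is a sequence in which $x_t$ is a function of $h_t$. Let $J(x)=\mathbb E\,C(x;\theta)$, and let $J^*$ be its infimum over all policies. These policies may depend on the law and use unlimited computation. By convexity, randomization does not lower $J^*$.

The expected dynamic regret of an algorithm $\mathcal A$, and its smallest possible value on the instance, are
$$\mathbb E[\mathrm{Reg}(\mathcal A)]=J(\mathcal A)-\mathbb E\min_xC(x;\theta),\qquad \mathrm{Reg}^*=J^*-\mathbb E\min_xC(x;\theta).$$

**Assumption 1.** Each $f(\cdot;\theta):\mathbb R^n\to[0,+\infty]$ is proper, closed and convex, and its epigraph depends measurably on $\theta$. Moreover, $J^*<\infty$.

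**Assumption 2.** $\varphi$ is $\beta$-smooth and $(\beta/\chi)$-strongly convex, and $\min\varphi=\varphi(0)=0$.

The quadratic switching cost has $\chi=1$. Infinite values of $f$ encode constraints.

Conditional means alone do not suffice to approach $J^*$. Let $T=2$, $x_0=0$, $\varphi(v)=v^2/2$ and $f_1=0$, and let $f_2$ be the constraint $x_2\ge\theta$. If $\theta\equiv0$, then $J^*=0$, so any finite ratio forces $x_1=0$. If $\theta$ is a fair sign revealed at stage 2, the mean is the same, but $x_1=0$ costs at least $1/4$ while $J^*=1/6$.

## 3 Receding Horizon Multiscale Gradient (RHMG)

By translating and rescaling, we take $x_0=0$ and $\beta=1$ in the description and analysis of the algorithm.

### 3.1 Preliminary: unrolling gradient descent

The partial gradient of $C$ in $x_t$ involves only $x_{t-1},x_t,x_{t+1}$. RHGD and RHIG use this to carry out $W$ offline gradient steps with a window of length $W$. With a sampling predictor, each step at a history needs the previous iterate at a freshly sampled successor [10]. Thus $W$ steps cost about $2^W$ samples.

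Information moves by one stage per step, so a cost at stage $T$ affects $x_1$ only after about $T$ steps. We need an iteration that moves information across all time scales at once, without assuming smooth stage costs.

### 3.2 A multiscale pass

The input to a pass is a convex function $\psi_t$ for each stage, determined by the history. We pad the process with trivial signals at times $t\le0$ and $t>T$. For $t\le0$, let $\psi_t$ be $0$ at the origin and $+\infty$ elsewhere. For $t>T$, let $\psi_t=0$.

**Nodes.** The algorithm grows a tree whose nodes have a time and a history. The real histories form one path. A *branch* from a node $u$ is a path of new nodes, generated by calling the predictor repeatedly from $u$. Nodes created separately are distinct even if their signals agree.

**Cells.** Let $L=\max\{1,\lceil\log_2T\rceil\}$. A *cell* $(j,c)$ has a level $0\le j\le L$ and a center $c\in2^j\mathbb Z$. It is responsible for the stages $t$ with $|t-c|<2^j$, and it is run at a node of time
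$$\tau_j(c)=c-2^{j+1}+2 .$$
For $j\ge1$, its children are $(j-1,c+\sigma2^{j-1})$ for $\sigma\in\{-1,0,1\}$. They are run $(2+\sigma)2^{j-1}$ stages later. A level-0 cell is a single stage, with $\tau_0(t)=t$.

**Plans.** A *plan* at $(j,c)$ is a vector $a=(p,q)\in\mathbb R^{2n}$. It represents the affine trajectory $t\mapsto p+q(t-c)/2^j$. At child $\sigma$, the same trajectory is represented by
$$M_\sigma a=(p+\sigma q/2,\ q/2),\qquad\text{where }\|M_\sigma\|^2\le3/2 .$$

A cell corrects the plan it receives by gradient steps on simulated children. The stepsizes are $\eta_j=4^j/800$.

**Algorithm 1: Cell$(j,c,u,a)$.** The inputs are a node $u$ of time $\tau_j(c)$ and a plan $a=(p,q)$. The outputs are a correction $z$ and a gradient $g$.

1. If $j=0$, let $y=\operatorname{prox}_{\eta_0\psi}(p)$, where $\psi$ is the input function at $u$. Return $z=(y-p,0)$ and $g=-z/\eta_0$.
2. Otherwise set $z^1=0$. For $i=1,\dots,32$:
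   - Draw $\sigma^i\in\{-1,0,1\}$ with probabilities $(\frac14,\frac12,\frac14)$, and let $c^i=c+\sigma^i2^{j-1}$.
   - Draw a branch from $u$ to a node $u^i$ of time $\tau_{j-1}(c^i)$.
   - Run Cell$(j-1,c^i,u^i,M_{\sigma^i}(a+z^i))$, and let $g^i$ be $M_{\sigma^i}^\top$ times its gradient.
   - Set $z^{i+1}=z^i-\frac1{32}(z^i+\eta_jg^i)$.
3. Draw $I$ uniformly from $\{1,\dots,32\}$. Return $z=z^I$ and $g=\frac1{32}\sum_ig^i$.

Within a pass, the draws of a cell at a given node are made once and stored. They are reused when that cell is run with another plan.

A *chain* is a sequence $\pi=(c_L,\dots,c_0)$ with $c_L\in\{0,2^L\}$ and $c_{j-1}=c_j+\sigma_j2^{j-1}$, where $\sigma_j\in\{-1,0,1\}$. Its weight is $w(\pi)=2^{-\#\{j:\sigma_j\ne0\}}$. For $0\le t\le2^L$, the weights of the chains with $c_0=t$ sum to one. Indeed, they are the probabilities obtained by rounding $t$ successively to $2\mathbb Z,4\mathbb Z,\dots$, with ties broken by fair coins.

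Let $u$ be a node of time $t$, and let $\pi$ be a chain with $c_0=t$. Start from $a_L=0$. For $j=L,\dots,0$, run the cell $(j,c_j)$ with plan $a_j$ at the ancestor of $u$ of time $\tau_j(c_j)$, obtaining $(z_j,g_j)$. If $j\ge1$, set $a_{j-1}=M_{\sigma_j}(a_j+z_j)$. Let $y(\pi)$ be the first component of $a_0+z_0$. The output of the pass at $u$ is
$$\mathrm{Pass}(u;\psi)=\sum_{\pi:\,c_0=t}w(\pi)\,y(\pi).\tag{1}$$

### 3.3 Our algorithm: repeated passes on residual problems

**Algorithm 2: RHMG with $K$ rounds.** Set $x^0\equiv0$, and set $x^k=0$ at time $0$. For a node $u$ of time $1\le t\le T$, with parent $u^-$ and stage cost $f_u$, write
$$r^i(u)=\nabla\varphi\big(x^i(u)-x^i(u^-)\big).$$
Round $k=1,\dots,K$ uses fresh randomness and is defined as follows.

1. For each $1\le i<k$, draw a set $P_{k,i}(u)$ of $2^{k-i}$ new children of $u$, called *probes*. Let
$$\hat r^k(u)=\sum_{i=1}^{k-1}2^{i-k}\sum_{v\in P_{k,i}(u)}\big(r^i(v)-r^{i-1}(v)\big).$$
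At time $T$, draw no probes and set $\hat r^k(u)=0$.
2. Let $\psi^k_u(e)=f_u(x^{k-1}(u)+e)+\langle r^{k-1}(u)-\hat r^k(u),\,e\rangle$.
3. Let $x^k(u)=x^{k-1}(u)+\mathrm{Pass}(u;\psi^k)$.

At stage $t$, the agent plays $x^K$ evaluated at the real node of time $t$.

These definitions apply to real and simulated nodes alike. Each quantity is computed only when needed and is then stored. The computation at stage $t$ touches no real node later than $t$, so RHMG is online. It accesses the costs only through proximal maps of $f$ and gradients of $\varphi$.

## 4 General Regret Analysis

We begin with a single pass. Throughout, $C_0=6\cdot10^8$.

**Theorem 1 (One pass).** Let each $\psi_t$ be proper, closed, convex and determined by the history at time $t$. Suppose that $\psi_t(y)\ge-b_t\|y\|$ for all $y$, where $b_t$ is square integrable. Write $\Psi(e)=\mathbb E\sum_{t=1}^T\psi_t(e_t)$, and let $\hat e$ be the output (1) along the real path. Then every policy $e$ with $\Psi(e),Q(e)<\infty$ satisfies
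$$\Psi(\hat e)+2Q(\hat e)\le\Psi(e)+C_0\,Q(e).$$

The pass loses a constant factor on movement and nothing on $\Psi$, even when $\Psi$ is negative. This is why it can be applied to residual problems.

**Theorem 2 (General regret bound).** Under Assumptions 1–2, let $\rho=1-\frac1{2C_0\chi}$. For every $K\ge1$,
$$\mathbb E[\mathrm{Reg}(\mathrm{RHMG})]-\mathrm{Reg}^*=J(\mathrm{RHMG})-J^*\le2C_0\chi\,\rho^{K-1}J^* .$$

**Theorem 3 (Number of predictions).** Over the whole horizon, RHMG with $K$ rounds uses $O(T^62^{21K})$ samples. It uses $O(T^72^{21K})$ proximal steps, gradient evaluations and vector operations. These bounds hold on every run, with absolute constants.

Taking $K=1+\lceil2C_0\chi\ln(2C_0\chi/\epsilon)\rceil$ gives our main result.

**Corollary 1 (Fully polynomial approximation).** Under Assumptions 1–2, for every $\epsilon\in(0,1]$, RHMG achieves
$$J(\mathrm{RHMG})\le(1+\epsilon)J^*$$
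with $T^6(2\chi/\epsilon)^{O(\chi)}$ samples and $T^7(2\chi/\epsilon)^{O(\chi)}$ operations. For quadratic switching costs, all exponents are absolute constants.

**The order of the bound.** One pass evaluates its input at polynomially many nodes. Composing $K$ passes without sharing would therefore cost $T^{\Theta(K)}$, which is only quasi-polynomial. Theorem 3 avoids this through the lag in $\tau_j$: a short simulated branch inherits its coarse cells from the path that it left. We have not optimized the constants, and the resulting exponent of $1/\epsilon$ is about $2\cdot10^{10}\chi$.

**Impact of $T$.** Some polynomial dependence on $T$ is necessary. Let $\varphi(v)=v^2/2$, and let the signals and costs be trivial before stage $T$. Let $f_T$ force $x_T=1$ in one model and $x_T=-1$ in another. Then $J^*=1/(2T)$. An algorithm with $N$ samples can know the sign only during its last $N+1$ moves, so its ratio is at least $T/(N+1)$ in one of the two models.

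## 5 Horizon-Free Bounds and Stochastic Prediction Errors

With strongly convex stage costs, a bounded window suffices. We restart RHMG from the stage minimizer at regular intervals, following the synchronization idea of [18].

**Corollary 2 (Strongly convex costs).** Under Assumptions 1–2, let every $f_t$ be $\alpha$-strongly convex, and put $\kappa=\beta/\alpha$. For $\epsilon\in(0,1]$, there is an online algorithm with expected cost at most $(1+\epsilon)J^*$ that uses at most $(1+\kappa)^6(2\chi/\epsilon)^{O(\chi)}$ samples at each stage.

Note that $\kappa$ does not enter the exponent.

We now turn to the protocol of [5]. Here $\theta_t$ is part of the next signal $\xi_{t+1}$, with one extra signal after stage $T$, so even the current cost is only predicted.

**Corollary 3 (Optimal regret on every instance).** In this protocol, let the actions lie in a closed convex set $\mathbb X\ni x_0$ of diameter $D$. Let every $f(\cdot;\theta)$ be convex and $G$-Lipschitz on $\mathbb X$, and let Assumption 2 hold. For $\epsilon\in(0,1]$, there is an online algorithm $\mathcal A$ that uses $(2\chi/\epsilon)^{O(\chi)}$ samples at each stage and satisfies, for every law of the signals,
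$$\mathbb E[\mathrm{Reg}(\mathcal A)]\le\mathrm{Reg}^*+7\epsilon\,(GD+\beta D^2)\,T .$$

The expected regret bound of [5, Theorem 4] contains a prediction-error term that is linear in $T$. Corollary 3 replaces that term by $\mathrm{Reg}^*$, the part of the regret that no online algorithm can avoid on the given instance. It allows arbitrary correlations and needs neither smoothness nor strong convexity of $f$. In exchange, it uses sampled scenarios instead of point predictions, and it requires Assumption 2.

## 6 Conclusion

For SOCO with quadratic switching costs, polynomially many sampled predictions suffice to match the optimal online policy, in any dimension and under any dependence across stages. Directions not settled here include: 1) the best exponents, and a practical version of RHMG; 2) higher-order switching costs, such as the acceleration penalty in the quadrotor example of [5]; 3) guarantees for predictors that sample from a misspecified law.

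## Appendices

Appendix A fixes the probability space. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E proves Corollaries 2 and 3.

## A The Randomness Used by RHMG

For the analysis, give each node $u$ uniform seeds $\omega_u^{k,j}$, for $1\le k\le K$ and $0\le j\le L$. The seeds of real nodes are independent of each other and of the signals. For $j\ge1$, the seed $\omega^{k,j}_u$ generates the draws of the round-$k$, level-$j$ cell at $u$. The seed $\omega_u^{k,0}$ generates the round-$k$ probes of $u$.

To do so, a seed is split into independent uniform variables. These produce the numbers $\sigma^i$ and $I$, the signals of the new nodes, and the seeds of the new nodes. This is possible because a draw from a kernel on a standard Borel space is a measurable function of its argument and a uniform variable. Every quantity computed at a node is then a measurable function of the signals and seeds on the path to that node. The function is the same for real and simulated nodes.

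Fix a round $k$. Let $Z_t$ consist of $\xi_t$, the seeds of rounds below $k$, and the seed $\omega^{k,0}$, all at the real node of time $t$. Then:

- $\psi^k_t$ is determined by $Z_{\le t}$;
- the seeds $\omega^{k,j}$ of real nodes, for $j\ge1$, are independent of $Z$;
- a branch drawn by a round-$k$ cell is an independent copy of the continuation of $Z$, given the path to its starting node.

The proof of Theorem 1 uses only these properties. The theorem therefore applies in every round, with $Z$ as the signal process.

## B Proof of Theorem 1

### B.1 Supportive lemmas

The three lemmas below are deterministic. Let $\Lambda_{j,c}(t)=\max\{0,1-|t-c|/2^j\}$ for $t\in\mathbb R$. The first lemma bounds the movement caused by corrections at all scales.

**Lemma 1.** For finitely many nonzero plans $z_{j,c}=(p_{j,c},q_{j,c})$, let
$$u_j(t)=\sum_{c\in2^j\mathbb Z}\Lambda_{j,c}(t)\Big(p_{j,c}+q_{j,c}\frac{t-c}{2^j}\Big),\qquad u=\sum_ju_j .$$
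Then $\int\|u'\|^2\le100\sum_jE_j$, where $E_j=2^{-j}\sum_c\|z_{j,c}\|^2$.

*Proof.* The derivative of $s\mapsto\max\{0,1-|s|\}(p+qs)$ has jumps $p-q$, $-2p$ and $p+q$. Between the jumps it varies by $4\|q\|$ in total. Its total variation is therefore at most $(2+\sqrt{20})\|(p,q)\|\le7\|(p,q)\|$. Integration by parts gives
$$\Big|\int\langle u_i',u_j'\rangle\Big|\le7\cdot2^{-j}\sum_{c\in2^j\mathbb Z}\|z_{j,c}\|\sup_{|t-c|\le2^j}\|u_i(t)\| .$$

Let $i\le j$. The functions $\Lambda_{i,c'}$ sum to one, so $\|u_i(t)\|^2\le2\max\{\|z_{i,c'}\|^2:\Lambda_{i,c'}(t)>0\}$. Each set $\{\Lambda_{i,c'}>0\}$ meets at most three of the intervals $[c-2^j,c+2^j]$. Hence the squares of the suprema sum to at most $6\sum_{c'}\|z_{i,c'}\|^2$. By Cauchy–Schwarz,
$$\Big|\int\langle u_i',u_j'\rangle\Big|\le7\sqrt6\;2^{-(j-i)/2}\sqrt{E_iE_j}.$$
Now sum over all $i,j$, using $\sqrt{E_iE_j}\le(E_i+E_j)/2$ and $7\sqrt6\sum_{m\in\mathbb Z}2^{-|m|/2}=7\sqrt6\,(3+2\sqrt2)<100$. ∎

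The second lemma represents any trajectory by plans that use only its past. Extend $e$ by $e_t=0$ for $t\le0$ and $e_t=e_T$ for $t\ge T$. For $j\ge1$, let $a^\circ_{j,c}$ be the plan that agrees with $e$ at times $c-3\cdot2^j$ and $c-2\cdot2^j$. Let $a^\circ_{0,c}$ be the plan that agrees with $e$ at $c-1$ and $c$.

Thus $a^\circ_{j,c}$ depends only on $e$ up to time $\tau_j(c)$. The first component of $a^\circ_{0,t}$ is $e_t$, and $a^\circ_{L,0}=a^\circ_{L,2^L}=0$.

**Lemma 2.** For $j<L$, let $\mu_{j,c}$ be the maximum of $\|M_\sigma a^\circ_{j+1,c-\sigma2^j}-a^\circ_{j,c}\|$ over the parents $(j+1,c-\sigma2^j)$ of $(j,c)$. Then
$$\sum_{j<L}2^{-j}\sum_c\mu_{j,c}^2\le180000\sum_{t=1}^T\|e_t-e_{t-1}\|^2 .$$

*Proof.* Let $\Delta_{j,c}=e_{c+2^j}-2e_c+e_{c-2^j}$ and $S=\sum_{j<L}2^{-j}\sum_c\|\Delta_{j,c}\|^2$. Interpolate $e$ linearly, and apply Lemma 1 with $z_{j,c}=(-\Delta_{j,c},0)$. Since $\int e'\Lambda_{j,c}'=-2^{-j}\Delta_{j,c}$, we get
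$$S=\int\langle e',u'\rangle\le\Big(100S\int\|e'\|^2\Big)^{1/2}.$$
So $S\le100\sum_t\|e_t-e_{t-1}\|^2$.

Now fix $(j,c)$. Write $y_i=e_{c+i2^j}$ and $\Sigma=\sum_{i=-6}^{-1}\|\Delta_{j,c+i2^j}\|$. Any two of the slopes $y_{i+1}-y_i$ with $-7\le i\le-1$ differ by at most $\Sigma$. The same holds for their averages, and hence for the slopes of all chords of $(y_i)_{i=-7}^0$.

The parent's plan is the chord through the indices $-\sigma-6$ and $-\sigma-4$. The cell's own plan is the chord through $-3,-2$ or through $-1,0$. Their slopes differ by at most $\Sigma$. Their values at index $0$ are within $5\Sigma$ and $2\Sigma$ of $y_0$, respectively. Therefore
$$\mu_{j,c}^2\le50\Sigma^2\le300\sum_{i=-6}^{-1}\|\Delta_{j,c+i2^j}\|^2 .$$
Each second difference appears for six centers, so the sum in the lemma is at most $1800S$. ∎

The third lemma analyzes the loop in Algorithm 1. A bar denotes the average over $i=1,\dots,32$.

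**Lemma 3.** For $j\ge1$, every run of Algorithm 1 satisfies
$$\overline{\langle g^i,z^i\rangle}\le-\frac{\overline{\|z^i\|^2}}{4\eta_j}-\frac{\eta_j}4\|g\|^2+\frac{\eta_j}{32}\overline{\|g^i\|^2}.$$

*Proof.* Expand $\|z^{i+1}\|^2$, sum over $i$, and use $\|z^i+\eta_jg^i\|^2\le2\|z^i\|^2+2\eta_j^2\|g^i\|^2$. This gives
$$\eta_j\overline{\langle g^i,z^i\rangle}\le-\frac{31}{32}\overline{\|z^i\|^2}-\frac12\|z^{33}\|^2+\frac{\eta_j^2}{32}\overline{\|g^i\|^2}.$$
Summing the updates themselves gives $\eta_jg=-z^{33}-\overline{z^i}$. Hence $\frac12\|z^{33}\|^2\ge\frac14\eta_j^2\|g\|^2-\frac12\overline{\|z^i\|^2}$. Substitute, and use $\frac{31}{32}-\frac12\ge\frac14$. ∎

### B.2 Proof of Theorem 1

We first check integrability. The point $y=\operatorname{prox}_{\eta_0\psi_t}(0)$ satisfies
$$\frac{\|y\|^2}{2\eta_0}-b_t\|y\|\le\psi_t(e_t)+\frac{\|e_t\|^2}{2\eta_0},$$
so it is square integrable. Simulated histories have the same law as real ones, and proximal maps are nonexpansive. By induction, all plans and gradients in the pass are square integrable.

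*Step 1: one random chain.* Fix $c_L\in\{0,2^L\}$. Draw $\sigma_L,\dots,\sigma_1$ with probabilities $(\frac14,\frac12,\frac14)$, independently of each other and of everything else. The resulting chain $\pi$ has probability $2^{-L}w(\pi)$. Let $a_j,z_j,g_j$ be its quantities along the real path. Put
$$a_j^\circ=a^\circ_{j,c_j},\qquad m_{j-1}=M_{\sigma_j}a_j^\circ-a_{j-1}^\circ,\qquad\tilde g_j=M_{\sigma_j}^\top g_{j-1}.$$
Then
$$a_{j-1}-a_{j-1}^\circ=M_{\sigma_j}(a_j-a_j^\circ)+M_{\sigma_j}z_j+m_{j-1}.\tag{2}$$

Fix $j\ge1$. Condition on $c_L,\dots,c_j$, on the history up to time $\tau_j(c_j)$, and on the seeds of the chain's cells above level $j$. This determines $a_j$ and $a_j^\circ$.

Under this conditioning, $(z_j,\tilde g_j)$ has the same law as the pair $(z^I,g^I)$ inside the cell $(j,c_j)$. Indeed, $z_j=z^I$, and $z^i$ depends only on the first $i-1$ simulated children. Given $I$ and $z^I$, both $\tilde g_j$ and $g^I$ are produced from the plan $a_j+z^I$ in the same way: with a fresh $\sigma$, a fresh continuation of the history, and a fresh seed. Consequently,
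$$\mathbb E\langle\tilde g_j,a_j-a_j^\circ\rangle=\mathbb E\langle g_j,a_j-a_j^\circ\rangle .$$
By the same equality in law, Lemma 3, $\|M_\sigma\|^2\le3/2$ and $\eta_j=4\eta_{j-1}$,
$$\mathbb E\langle\tilde g_j,z_j\rangle\le-\frac{\mathbb E\|z_j\|^2}{4\eta_j}-\frac{\eta_j}4\mathbb E\|g_j\|^2+\frac{3\eta_{j-1}}{16}\mathbb E\|g_{j-1}\|^2 .$$
Also, $\langle g_{j-1},m_{j-1}\rangle\le\frac{\eta_{j-1}}{16}\|g_{j-1}\|^2+\frac4{\eta_{j-1}}\|m_{j-1}\|^2$.

Define $\Gamma_j=\mathbb E\langle g_j,a_j-a_j^\circ\rangle-\frac{\eta_j}4\mathbb E\|g_j\|^2$. Pair (2) with $g_{j-1}$ and use the last three relations. This yields
$$\Gamma_{j-1}\le\Gamma_j-\frac{\mathbb E\|z_j\|^2}{4\eta_j}+\frac{4\,\mathbb E\|m_{j-1}\|^2}{\eta_{j-1}} .$$

At the top, $\Gamma_L\le0$ because $a_L=a_L^\circ=0$. At the bottom, the first component of $g_0$ is a subgradient of $\psi_{c_0}$ at $y(\pi)$, its second component is zero, and $z_0=-\eta_0g_0$. Hence
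$$\mathbb E\big[\psi_{c_0}(y(\pi))-\psi_{c_0}(e_{c_0})\big]\le\mathbb E\langle g_0,a_0+z_0-a_0^\circ\rangle\le\Gamma_0-\frac{\mathbb E\|z_0\|^2}{4\eta_0}.$$
Telescope over $j$, multiply by $2^L$, and add the results for the two choices of $c_L$. We obtain
$$\mathbb E\sum_\pi w(\pi)\Big[\psi_{c_0}(y(\pi))-\psi_{c_0}(e_{c_0})+\sum_{j=0}^L\frac{\|z_j\|^2}{4\eta_j}\Big]\le\mathbb E\sum_\pi w(\pi)\sum_{j<L}\frac{4\|m_j\|^2}{\eta_j}.\tag{3}$$

*Step 2: the stage costs.* Chains with $c_0\le0$ or $c_0>T$ contribute zero to the $\psi$ terms of (3). For $1\le t\le T$, the weights of the chains ending at $t$ sum to one. By convexity, the $\psi$ terms are at least $\Psi(\hat e)-\Psi(e)$.

*Step 3: the movement of the pass.* Call $(c_L,\dots,c_j)$ the level-$j$ *prefix* of a chain, and give it the weight $2^{-\#\{i>j:\sigma_i\ne0\}}$. Both $z_j$ and $m_j$ depend on the chain only through this prefix. The chains extending a prefix have $2^j$ times its weight in total. The prefixes ending at $(j,c)$ have total weight at most one, with equality when $0\le c\le2^L$. For such $c$, let $\bar z_{j,c}$ be the weighted average of $z_j$ over these prefixes. For other $c$, let $\bar z_{j,c}=0$.

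Fix an integer $t\in[0,2^L]$, and consider its random rounding $c_0=t,c_1,\dots,c_L$. The point $c_j$ has mean $t$ and is one of the neighbors of $t$ in $2^j\mathbb Z$. So $c_j=c$ with probability $\Lambda_{j,c}(t)$. Given $c_j$, the prefix is distributed according to its weight.

Moreover, $y(\pi)$ is the sum of the values at time $t$ of the affine trajectories $z_L,\dots,z_0$. It follows that $\hat e_t=u(t)$, where $u$ is the function of Lemma 1 built from the plans $\bar z_{j,c}$. Our choice of $\psi_0$ gives $u(0)=0$. By Jensen's inequality and Lemma 1,
$$\mathbb E\sum_\pi w(\pi)\sum_j\frac{\|z_j\|^2}{4\eta_j}\ge200\,\mathbb E\sum_j2^{-j}\sum_c\|\bar z_{j,c}\|^2\ge2\,\mathbb E\int\|u'\|^2\ge2Q(\hat e).$$

*Step 4: the movement of the comparator.* We have $\|m_j\|\le\mu_{j,c_j}$. By the same weight count and Lemma 2, the right side of (3) is at most
$$3200\,\mathbb E\sum_{j<L}2^{-j}\sum_c\mu_{j,c}^2\le3200\cdot180000\;Q(e)\le C_0\,Q(e).$$
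Substituting Steps 2–4 into (3) proves the theorem. ∎

## C Proof of Theorem 2

Fix any policy $x^\circ$ with $J(x^\circ)<\infty$. All sequences below are evaluated along the real path. Let $\gamma=1-\rho=1/(2C_0\chi)$, and define
$$e^k=x^k-x^{k-1},\qquad S_k=\sum_{i=1}^k2^{i-k}Q(e^i),\qquad\Phi_k=J(x^k)-J(x^\circ)+S_k .$$
We show that $\Phi_1\le J(x^\circ)/\gamma$ and $\Phi_k\le\rho\,\Phi_{k-1}$. In particular, every iterate has finite cost and is square integrable.

*Step 1: the first round.* Here $\psi^1_t=f_t$. Assumption 2 gives $\frac1{2\chi}\|v\|^2\le\varphi(v)\le\frac12\|v\|^2$. By Theorem 1 and $f_t\ge0$,
$$\Phi_1\le\mathbb E\sum_tf_t(x^1_t)+2Q(x^1)\le\mathbb E\sum_tf_t(x^\circ_t)+C_0Q(x^\circ)\le2C_0\chi\,J(x^\circ).$$

*Step 2: the error of the probes.* Fix $k\ge2$. Let $\mathcal G^k_t$ be generated by the signals and the seeds of rounds at most $k$ at the real nodes up to time $t$. Set $r^i_{T+1}=0$ and
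$$\nu_t=\hat r^k_t-\mathbb E\big[r^{k-1}_{t+1}\mid\mathcal G^{k-1}_t\big].$$
Condition on $\mathcal G_t^{k-1}\vee\mathcal G^k_{t-1}$. The round-$k$ probes at time $t$ are then independent copies of the next real node. Since $r^0=0$, the conditional mean of $\hat r^k_t$ telescopes, so $\nu_t$ has conditional mean zero.

The map $\nabla\varphi$ is 1-Lipschitz, so $\|r^i_{t+1}-r^{i-1}_{t+1}\|\le\|e^i_{t+1}-e^i_t\|$. Adding the variances of the independent probes gives
$$\mathbb E\sum_t\|\nu_t\|^2\le\sum_{i<k}2^{i-k}Q(e^i)=\tfrac12S_{k-1}.$$
Since $\mathbb E\langle\nu_t,e^k_{t-1}\rangle=0$, it follows that
$$\mathbb E\sum_t\langle\nu_t,e^k_t\rangle=\mathbb E\sum_t\langle\nu_t,e^k_t-e^k_{t-1}\rangle\le\tfrac12Q(e^k)+\tfrac14S_{k-1}.\tag{4}$$

*Step 3: the residual problem.* Write
$$\Psi(e)=\mathbb E\sum_t\psi^k_t(e_t),\qquad\Omega=\mathbb E\sum_t\varphi(x^{k-1}_t-x^{k-1}_{t-1}),$$
so that $\Omega+\Psi(0)=J(x^{k-1})$. Let $e$ be square integrable and adapted to $(\mathcal G^k_t)$. The round-$k$ seeds are independent of the signals and of the earlier seeds, so $\mathbb E[r^{k-1}_{t+1}\mid\mathcal G^k_t]=\hat r^k_t-\nu_t$. Summation by parts gives
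$$\mathbb E\sum_t\langle r^{k-1}_t,e_t-e_{t-1}\rangle=\mathbb E\sum_t\langle r^{k-1}_t-\hat r^k_t+\nu_t,\,e_t\rangle .$$
By Assumption 2, whenever $\Psi(e)<\infty$,
$$\frac{Q(e)}{2\chi}\le J(x^{k-1}+e)-\Omega-\Psi(e)-\mathbb E\sum_t\langle\nu_t,e_t\rangle\le\frac{Q(e)}2 .\tag{5}$$

*Step 4: contraction.* Let $e^\circ=x^\circ-x^{k-1}$. It is adapted to $(\mathcal G^{k-1}_t)$, so $\mathbb E\langle\nu_t,e^\circ_t\rangle=0$. By Appendix A, Theorem 1 applies with comparator $\gamma e^\circ$ and $b_t=\|r_t^{k-1}-\hat r^k_t\|$. Therefore
$$\begin{aligned}
J(x^k)+Q(e^k)&\le\Omega+\Psi(e^k)+2Q(e^k)+\tfrac14S_{k-1}\\
&\le\Omega+\Psi(\gamma e^\circ)+C_0\gamma^2Q(e^\circ)+\tfrac14S_{k-1}\\
&\le\rho\,J(x^{k-1})+\gamma\Big(\Omega+\Psi(e^\circ)+\frac{Q(e^\circ)}{2\chi}\Big)+\tfrac14S_{k-1}\\
&\le\rho\,J(x^{k-1})+\gamma J(x^\circ)+\tfrac14S_{k-1}.
\end{aligned}$$
The first line uses (4) and the upper bound in (5). The second is Theorem 1. The third uses convexity of $\Psi$ and $C_0\gamma=1/(2\chi)$. The last uses the lower bound in (5).

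Since $S_k=\frac12S_{k-1}+Q(e^k)$ and $\rho\ge\frac34$,
$$\Phi_k\le\rho\big(J(x^{k-1})-J(x^\circ)\big)+\tfrac34S_{k-1}\le\rho\,\Phi_{k-1}.$$
Thus $J(x^K)\le(1+2C_0\chi\rho^{K-1})J(x^\circ)$. Taking the infimum over $x^\circ$ completes the proof. ∎

## D Proof of Theorem 3

The computation consists of two kinds of *tasks*. A *request* $(k,v)$ evaluates $x^k(v)$. A *cell task* is a cell of a given round at a given node, counted once however many plans it is run with. The dependencies are as follows.

- A request $(k,v)$ at time $t$ issues the request $(k-1,v)$. It also calls the round-$k$ cells $(j,c)$ with $|c-t|<2^j$, at $v$ and its ancestors.
- A cell of level $j\ge1$ calls cells of level $j-1$ and the same round, at the ends of its 32 branches.
- A round-$k$ cell of level 0 at $v$ forms $\psi^k_v$. It issues requests of rounds below $k$ at $v$ and $v^-$, and the request $(i,v')$ at each probe $v'\in P_{k,i}(v)$.

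The recursion terminates, because a cell only calls lower levels or lower rounds.

A branch has *type* $(k,j)$ if it is drawn by a round-$k$ cell of level $j\ge1$. We regard a probe in $P_{k',i}(v)$ as a one-node branch of type $(i+1,0)$. A branch of type $(k,j)$ has at most $\frac32\,2^j$ nodes.

*Step 1: short branches carry no coarse cells.* Let $B$ have type $(k,j)$ and start from a node of time $s$. Let $\mathcal T_B$ consist of the nodes of $B$ and all their descendants. These nodes have times greater than $s$. We claim that a cell of round $m<k$ and level $j'$ occurs in $\mathcal T_B$ only if
$$j'\le j+2(k-m).\tag{6}$$

A task calls tasks only at its own node, at ancestors, and at the ends of its own branches. So the computation enters $\mathcal T_B$ only through one initial task at the end of $B$. For $j\ge1$, this is a round-$k$ cell of level $j-1$. For $j=0$, it is a request of round $k-1$. In particular, all requests in $\mathcal T_B$ have round below $k$.

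Call $t-s$ the *offset* of a node of time $t$. Let $R_m$ be the largest offset of a request in $\mathcal T_B$ issued by a task of round at least $m$, or $0$ if there is none. If $j=0$, then $R_k\le1$. If $j\ge1$, the level-0 cells below the initial cell have offsets at most $3(2^j-1)$, and their probes are one step later. In both cases, $R_k\le3\cdot2^j$.

Now take $m<k$ and a round-$m$ request in $\mathcal T_B$ at time $t$. It was issued in a round above $m$, so $t-s\le R_{m+1}$. Suppose that it calls a cell $(j',c)$ inside $\mathcal T_B$. Since $c\le t+2^{j'}-1$,
$$s+1\le\tau_{j'}(c)\le t-2^{j'}+1,\qquad\text{so}\qquad2^{j'}\le R_{m+1}.$$
The level-0 cells below it, and their probes, have times at most $c+2^{j'}\le t+2R_{m+1}$.

Every round-$m$ cell in $\mathcal T_B$ is such a cell or lies below one in the recursion of Algorithm 1. Hence $R_m\le3R_{m+1}$. By induction, $2^{j'}\le R_{m+1}\le3^{k-m}2^j$, which implies (6).

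*Step 2: a weight that shrinks along branches.* Let $A=2^{21}$. Give a branch of type $(k,j)$ the weight $A^k64^j$. Give a cell task of round $k$ and level $j$ the weight $32A^k64^j$.

The branches of a cell have total weight at most that of the cell. For $j\ge1$ there is equality. For $j=0$, the probes weigh $\sum_{i<k}2^{k-i}A^{i+1}\le4A^k$.

Next, consider the cell tasks located on the nodes of a branch $B$ of type $(k,j)$. The initial cell, if there is one, has half the weight of $B$. Any other cell has round $k-r$ with $r\ge1$. By (6), it has level $j+l$ with $l\le2r$. For each pair $(r,l)$ there are at most $\frac32\,2^{-l}+1$ such cells, because their times are spaced $2^{j+l}$ apart. Relative to the weight of $B$, the cells on $B$ therefore weigh at most
$$\frac12+32\sum_{r\ge1}A^{-r}\sum_{l\le2r}\Big(\frac32\,2^{-l}+1\Big)64^l\le\frac12+96\sum_{r\ge1}\Big(\frac{2^{12}}A\Big)^r=\frac12+\frac{96}{511}<\frac34 .$$

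*Step 3: summation.* By Step 2, each generation of branches carries at most $3/4$ of the cell weight of the previous generation. So the total weight $\mathcal W$ of all cell tasks is at most four times the weight of those on the real path.

Cells on the real path are called only by requests, so their centers lie in $[0,2^L]$. Using $2^L\le2T$,
$$\mathcal W\le4\sum_{k=1}^K\sum_{j=0}^L(2^{L-j}+1)\,32A^k64^j=O(A^K64^L)=O(T^62^{21K}).$$
The branches have total weight at most $\mathcal W$, so they contain at most $\frac32\mathcal W$ nodes. This bounds the number of samples.

A cell called by a request is run once for each chain prefix ending at it, so at most $2^L$ times. Its input plans come from the stored outputs of its parents. One run at level $j$, including the recursive calls, takes $O(32^j)$ proximal steps and vector operations. Forming $\psi^k_v$ takes $O(2^k)$ operations, and the average (1) takes $O(2^L)$. We charge both to the corresponding level-0 cell. The total is $O(2^L\mathcal W)=O(T^72^{21K})$. ∎

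## E Proofs for Section 5

### E.1 Proof of Corollary 2

Let $H=\lceil12(\kappa+\chi)/\epsilon\rceil$, and let $\bar x_t=\arg\min f_t$. Choose a uniformly random residue modulo $H$, and call the stages in that class *synchronized*. At each synchronized stage, add the constraint $x_t=\bar x_t$.

Let $x$ be any policy of finite cost, and replace $x_t$ by $\bar x_t$ at the synchronized stages. The stage costs do not increase. No two synchronized stages are adjacent. So a move $v$ into or out of a synchronized stage $t$ changes by $\pm(\bar x_t-x_t)$, and its new cost is at most
$$\beta\|v\|^2+\beta\|\bar x_t-x_t\|^2\le2\chi\,\varphi(v)+2\kappa f_t(x_t).$$
Here we used $f_t(x_t)\ge\frac\alpha2\|x_t-\bar x_t\|^2$.

Each stage is synchronized with probability $1/H$, and each move is affected with probability at most $2/H$. The expected cost thus grows by a factor of at most $1+4(\kappa+\chi)/H\le1+\epsilon/3$.

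The constrained problem splits into blocks of length at most $H$, each starting from a known point. Run RHMG with accuracy $\epsilon/3$ on each block. By Corollary 1, applied conditionally on the history at the start of the block, the expected cost is at most $(1+\epsilon/3)^2J^*\le(1+\epsilon)J^*$. An entire block uses $H^6(6\chi/\epsilon)^{O(\chi)}=(1+\kappa)^6(2\chi/\epsilon)^{O(\chi)}$ samples. ∎

### E.2 Proof of Corollary 3

Let $U=GD+\beta D^2$, $\lambda=\epsilon U/D^2$ and $N=\lceil\epsilon^{-2}\rceil$. Adding a function of $\theta$ to $f$ does not change the regret. So we may assume $f(x_0;\theta)=GD$, which makes $f\ge0$ on $\mathbb X$.

At stage $t$, draw $N$ predictions $\theta_t^1,\dots,\theta_t^N$ of $\theta_t$ and append them to the signal. One step of the enlarged process can be simulated with $N+1$ samples. Define
$$\hat f_t(x)=\frac1N\sum_{i=1}^Nf(x;\theta^i_t)+\frac\lambda2\|x-x_0\|^2\quad\text{for }x\in\mathbb X,$$
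and $\hat f_t=+\infty$ outside $\mathbb X$. Let $\hat J$ be the expected total cost with these stage costs. Let $\hat x$ be its optimal policy, given by dynamic programming on the compact set $\mathbb X$.

Comparing with the constant policy $x_0$, and with policies that ignore the draws, gives
$$\hat J(\hat x)\le UT,\qquad\hat J(\hat x)\le J^*+\tfrac12\epsilon UT .$$

The cost $\hat f_t$ is known before $x_t$ is chosen. It is $\lambda$-strongly convex, with $\beta/\lambda\le1/\epsilon$. Apply Corollary 2 with accuracy $\epsilon^3$. This uses $(2\chi/\epsilon)^{O(\chi)}$ samples per stage and produces actions $x$ with $\hat J(x)\le\hat J(\hat x)+\epsilon^3UT$.

The policy $\hat x$ is also optimal among randomized policies, so strong convexity gives $\frac\lambda2\mathbb E\sum_t\|x_t-\hat x_t\|^2\le\epsilon^3UT$. By Cauchy–Schwarz,
$$\mathbb E\sum_t\|x_t-\hat x_t\|\le\sqrt2\,\epsilon DT.\tag{7}$$

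It remains to compare the sampled costs with the true ones. Let
$$\delta_t(y)=\mathbb E[f(y;\theta_t)\mid h_t]-\frac1N\sum_if(y;\theta_t^i),$$
which is $2G$-Lipschitz. We bound $\mathbb E\,\delta_t(\hat x_t)$ by the stability argument of [19].

The point $\hat x_t$ minimizes $\hat f_t(y)+\varphi(y-\hat x_{t-1})+V_t(y)$, where $V_t$ is the convex expected cost-to-go. Neither $\hat x_{t-1}$ nor $V_t$ depends on the draws of stage $t$. Replacing $\theta_t^1$ by an independent copy changes this $\lambda$-strongly convex objective by a $(2G/N)$-Lipschitz function. The new minimizer $\hat x_t'$ is therefore within $2G/(\lambda N)$ of $\hat x_t$. By symmetry,
$$\mathbb E\,\delta_t(\hat x_t)=\mathbb E\big[f(\hat x'_t;\theta^1_t)-f(\hat x_t;\theta_t^1)\big]\le\frac{2G^2}{\lambda N}\le2\epsilon U .$$

Together with (7), this gives $\mathbb E\sum_t\delta_t(x_t)\le5\epsilon UT$. Given $h_t$, the true parameter $\theta_t$ is independent of $x_t$. Hence
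$$J(x)\le\hat J(x)+\mathbb E\sum_t\delta_t(x_t)\le\hat J(\hat x)+6\epsilon UT\le J^*+7\epsilon UT .$$
Subtracting $\mathbb E\min_xC(x;\theta)$ from both sides proves the corollary. ∎
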